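\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gate}{gate}

\title{Routes Are Not Enough:\\ A Polynomial Separation for Reconstructing Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden network can be probed in two basic ways: by asking which vertices a shortest path visits, or by asking how long it is. In unweighted graphs the first kind of query is the stronger one, and Kannan, Mathieu, and Zhou [TALG 2018] showed that $n^{1+o(1)}$ of them reconstruct any connected bounded-degree graph. We prove that mild unknown edge weights reverse this order. For graphs of maximum degree $7$ with weights in $[1,2]$, every randomized algorithm needs $\Omega((n/\log n)^{3/2})$ betweenness or shortest path queries, even if a query lists all shortest paths between two vertices (without their weights). For degree at most $\log n$, a bound of $n^{3/2-o(1)}$ holds already for weights in $[1,1+\eps]$, for any $\eps=n^{-o(1)}$. In contrast, we give a deterministic algorithm that reconstructs any connected graph of polylogarithmic degree with weights in $[1,\Oh(1)]$ from $n^{1+o(1)}$ exact distance queries. The previous bound, due to Buraczewski and Gawrychowski, was $n^{4/3+o(1)}$ in expectation for unweighted graphs. The lower bounds come from graphs in which many different pairs of distant vertices can be turned into twins by changing the weights, without changing a single shortest path.
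\end{abstract}

\section{Introduction}

In graph reconstruction we know the $n$ vertices of a connected undirected graph, and we want to learn its edges from an oracle that answers questions about shortest paths. The standard motivation is mapping a communication network with \texttt{traceroute}, which reports the route between two hosts, or with delay measurements, which report only its length. Large degrees force $\Omega(n^2)$ queries~\cite{RS07}, so the problem is studied for graphs of small degree.

Three oracles have received most of the attention. A \emph{shortest path query} returns a shortest path between two vertices. A \emph{distance query} returns the length of such a path. A \emph{betweenness query} tells whether a given third vertex lies on such a path. For unweighted graphs, each of them can simulate the next. For bounded degree, Kannan, Mathieu, and Zhou~\cite{KMZ18} showed how to reconstruct with $n^{1+o(1)}$ shortest path queries or with $\tilde\Oh(n^{3/2})$ distance queries, and asked whether a near-linear number of distance queries suffices. Abrahamsen, Bodwin, Rotenberg, and St\"ockel~\cite{ABRS16} then obtained $\tilde\Oh(n^{3/2})$ with betweenness queries alone.

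Buraczewski and Gawrychowski~\cite{BG26} recently reduced the number of distance queries to $n^{4/3+o(1)}$. They take the result of~\cite{ABRS16} as a sign that an algorithm has to use the numerical values of the distances in order to beat the exponent $3/2$. We are not aware of a theorem of this kind in any setting. The best lower bound for bounded degree that we know of in the literature is $\Omega(n\log n)$, due to Bastide and Groenland~\cite{BG25}, and it holds for distance queries as well.

In an unweighted graph, routes and lengths are hard to tell apart, because a route reveals its own length. They become different kinds of information once the edges carry unknown weights, as the links of a network do. This is the setting in which we compare them.

\paragraph{Our results} We prove that, for weighted graphs, the exponent $3/2$ cannot be beaten without the numerical values. Let a \emph{route query} return all shortest paths between two given vertices, as sequences of vertices. One route query simulates a shortest path query or a betweenness query.

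\begin{theorem}
\label{thm:lower}
Any randomized algorithm that, with probability at least $\frac23$, reconstructs a connected $n$-vertex graph with unknown real edge weights from route queries needs, on some input and in expectation,
\begin{enumerate}
\item[(a)] $\Omega((n/\log n)^{3/2})$ queries for maximum degree $7$ and weights in $[1,2]$,
\item[(b)] $\Omega((\eps n)^{3/2}/\log n)$ queries for maximum degree at most $\log n$ and weights in $[1,1+\eps]$, for any $n^{-1/3}\le\eps\le1$.
\end{enumerate}
Both bounds hold even if the algorithm is told the edge set in advance, up to one possible additional edge.
\end{theorem}

For $\eps=0$, the graphs in (b) can be reconstructed with $n^{1+o(1)}$ route queries~\cite{KMZ18}. So letting the weights vary by one percent, or even by a fraction $n^{-o(1)}$, raises the exponent from $1$ to at least $3/2$. Weights have no such effect on the distance oracle.

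\begin{theorem}
\label{thm:upper}
Let $W=\Oh(1)$ and $\Delta=(\log n)^{\Oh(1)}$. There is a deterministic algorithm that reconstructs any connected $n$-vertex graph with maximum degree at most $\Delta$ and weights in $[1,W]$ using $n^{1+\Oh(1/\log\log n)}$ distance queries.
\end{theorem}

Together, the two theorems separate the oracles by a factor of $n^{1/2-o(1)}$ on the same class of graphs. For $W=1$, Theorem~\ref{thm:upper} also improves on~\cite{BG26} and answers the question from~\cite{KMZ18} with near-linear read as $n^{1+o(1)}$.

We point out two limitations. Theorem~\ref{thm:lower} says nothing about betweenness queries in unweighted graphs. Also, we do not prove that it is tight: the algorithm of~\cite{ABRS16} is for unweighted graphs, and in the weighted case we only know that the exponent for route queries lies between $3/2$ and $2$.

\paragraph{Related work} Goodrich, Liu, and Panageas~\cite{GLP25} reconstruct weighted graphs by combining several types of queries. Bodwin~\cite{Bod19} characterized the systems of paths that can be unique shortest paths, and Bernstein, Bodwin, and Wein~\cite{BBW24} asked how far the range of the weights can be reduced while preserving all shortest paths. Our lower bounds exploit the freedom that remains in the weights once the shortest paths are fixed. The cones in Section~\ref{sec:tree} are a discrete version of the poset of formal balls~\cite{EH98}.

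Our algorithm borrows several ideas. Splitting a set with the help of vertices outside of it comes from~\cite{KMZ18}, and looking for such vertices locally comes from~\cite{BG26}. Reconstruction in the order of distance from a root was used for tree-like graphs in~\cite{BG25,KN26}. Lemma~\ref{lem:split} is the separator argument from Indyk's nearest neighbor structure for $\ell_\infty$~\cite{Ind01}, and we choose radii by ball growing as in sparse covers~\cite{AP90}. Local search for approximate medians of graphs appears in~\cite{DLU20}. Lemma~\ref{lem:search} treats dense and sparse neighborhoods differently, in the spirit of the emulators of Thorup and Zwick~\cite{TZ06}.

\section{Preliminaries}

\paragraph{Graphs} The hidden graph $G=(V,E)$ is connected and undirected, has $n$ vertices and maximum degree at most $\Delta$, and its edges have real weights in $[1,W]$. The algorithm knows $V$, $\Delta$, and $W$. Logarithms are binary, and $n$ is assumed to be sufficiently large.

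\paragraph{Distances} We write $\delta(x,y)$ for the weighted distance and $B(x,r)=\{y:\delta(x,y)\le r\}$. A distance query returns $\delta(x,y)$ exactly. The diameter of a set of vertices is measured in the whole graph.

\paragraph{Reconstruction} An edge is \emph{essential} if it is the only shortest path between its endpoints. Deleting all other edges changes no distance, so to reconstruct $G$ means to list its essential edges. If $W<2$, then every edge is essential.

\paragraph{Gates} A \emph{subtree} of a tree $T$ is a nonempty connected set of vertices. For a subtree $A$ and a vertex $z$, let $\gate(z,A)$ be the vertex of $A$ nearest to $z$. If $T$ is rooted at $z$, this is the topmost vertex of $A$, and it is an ancestor of all of $A$. This gives two facts.
\begin{enumerate}
\item[(G1)] If $A_0\supseteq A_1\supseteq\dots\supseteq A_s$, then the gates of $z$ in these subtrees appear in this order, possibly with repetitions, on one path of $T$.
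\item[(G2)] If $A\cap A'\neq\emptyset$, then the gates of $z$ in $A$ and in $A'$ lie on one path from $z$, and the one farther from $z$ equals $\gate(z,A\cap A')$.
\end{enumerate}
For (G2), note that both gates are ancestors of a common vertex, so the lower one belongs to both subtrees.

\section{Technical Overview}

\subsection{Hiding an edge between twins}

Suppose that we add an edge between two distant vertices $u$ and $v$. A shortest path from $x$ can use it in the direction from $u$ to $v$ only if $x$ was closer to $u$ than to $v$. Informally, call $u$ and $v$ \emph{twins} if nearly all vertices are equally far from both. An edge between twins is hard to notice. The leaves of a star are pairwise twins, which explains the quadratic lower bound for unbounded degree. A binary tree with light inner edges and heavy pendant edges behaves like a star, which is why we also bound the ratio $W$ of the weights.

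With bounded degree and bounded $W$, a large set cannot consist of pairwise twins. Take a vertex that minimizes the average distance to the set. A few steps from it in a suitable direction bring us closer to a constant fraction of the set, but not closer on average. Separating vertices of this kind are behind the near-linear bounds in~\cite{KMZ18}.

\subsection{Challenges in proving a lower bound}

The above obstacle concerns one fixed metric. An algorithm that sees only routes does not know the metric, so the adversary may use different weights for each pair $u,v$. We thus need a graph with many weightings that have the same shortest paths, each of them making a different pair into twins.

The difficulty is that shortest paths say a lot about the weights. If we move the target along a long cycle, then the place where the route switches sides reveals which part of the cycle is heavier. Moreover, every vertex that we add to conceal such a change is a new possible source and target.

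\subsection{This paper}

We start with the Cartesian product of two binary trees, each with $m$ leaves. For every leaf $i$ we build a cone over the $i$-th row of the product, with apex $p_i$. For every leaf $j$ we build a cone over the $j$-th column, with apex $q_j$. A vertex of a cone stands for a ball in the tree, and the balls grow towards the apex. By adjusting the weights inside a cone, we can make its apex behave as if it hung from any chosen point of its row or column. Hanging both $p_i$ and $q_j$ from the point $(i,j)$ makes them twins for all vertices outside of their two cones. The routes do not depend on this choice, essentially because of (G1) and (G2).

The gadget has about $m^2$ vertices, so we take $m\approx\sqrt n$. Attaching about $\sqrt n$ long paths to each apex gives about $n^2$ places for the hidden edge, and a query inspects only about $\sqrt n$ of them. Section~\ref{sec:reduction} makes this reduction precise. Section~\ref{sec:cube} gives a simpler gadget, with hypercubes in place of trees, and Section~\ref{sec:tree} gives the gadget of bounded degree.

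With distance queries, the difficulty is to find the separating vertices in a graph that we do not know yet. In Section~\ref{sec:alg} we reconstruct the graph in the order of distance from a root, and search only in the part that is already known. The search minimizes the average distance to a given set plus a penalty for the distance from the root. If it stops in the interior of the known part, we can split the set. If it stops near the boundary, then the penalty guarantees that half of the set is nearby. This covers the next layers by sets of small diameter, and lets us recurse on balls of a smaller radius.

\section{From Flexible Gadgets to Lower Bounds}
\label{sec:reduction}

\begin{definition}
\label{def:gadget}
An \emph{$(m,D,W)$-gadget} is a connected graph $H$ with pairwise disjoint sets of vertices $P_1,\dots,P_m,Q_1,\dots,Q_m$, terminals $p_i\in P_i$ and $q_j\in Q_j$, and $m^2$ weightings $w_{ij}:E(H)\to[1,W]$, whose distances $\delta_{ij}$ satisfy the following.
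\begin{enumerate}
\item[(F1)] Any two vertices are joined by a \emph{universal} path, that is, a path that is shortest under every $w_{ij}$.
\item[(F2)] If $x\notin P_i$, then $\delta_{ij}(x,q_j)\le\delta_{ij}(x,p_i)$. If $x\notin Q_j$, then $\delta_{ij}(x,p_i)\le\delta_{ij}(x,q_j)$.
\item[(F3)] All distances $\delta_{ij}(x,y)$ are at most $D$.
\end{enumerate}
\end{definition}

A weighting $w_{ij}$ may have shortest paths that are not universal, and a route query would notice them. We first remove such ties. Let $\bar w$ be the average of all $m^2$ weightings, and let $\bar\delta$ be the average of their distances.

\begin{lemma}
\label{lem:blend}
For any $0<\eta\le1$, the shortest paths under $(1-\eta)w_{ij}+\eta\bar w$ are exactly the universal paths, and the distance is $(1-\eta)\delta_{ij}+\eta\bar\delta$.
\end{lemma}

\begin{proof}
This weighting is a combination of all $m^2$ weightings with positive coefficients. The length of a path is therefore at least the same combination of the $m^2$ distances between its ends, with equality if and only if the path is universal. By (F1), equality is attained.
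\end{proof}

\begin{lemma}
\label{lem:reduction}
Let $H$ be an $(m,D,W)$-gadget with at most $n/2$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$ and the terminals have degree less than $\Delta$. Let $\ell=\lceil D+\log n\rceil$, and assume that $4m(\ell+2)\le n$. Then reconstructing $n$-vertex graphs with degree at most $\Delta$ and weights in $[1,W]$, with success probability $\frac23$, requires $\Omega(mn/\ell)$ route queries in expectation. This holds even if the edge set is known up to one additional edge.
\end{lemma}

\begin{proof}
Let $t$ be the largest power of two with $4mt(\ell+2)\le n$. Join each terminal by an edge to the root of its own complete binary tree with $t$ leaves. We call $H$ together with these trees the \emph{core}. To each leaf attach a path of $\ell$ new vertices, called a \emph{leg}, whose last vertex is a \emph{tip}. We have used at most $n$ vertices. The remaining ones form one more path attached to one of the leaves. All new edges have weight $1$. Let $P_i^+$ be the set of vertices whose nearest vertex of $H$ is in $P_i$, and define $Q_j^+$ in the same way. These $2m$ sets are pairwise disjoint.

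Let $G_0$ be this graph with the weights $\bar w$ on $H$. For a tip $u$ below $p_i$ and a tip $v$ below $q_j$, let $G_{uv}$ be the same graph with the weights $(1-\eta)w_{ij}+\eta\bar w$ on $H$, where $\eta=\frac1{2D}$, and with an additional edge $uv$ of weight $1$. This edge is essential, so the correct outputs for $G_0$ and $G_{uv}$ differ. There are $(mt)^2$ graphs $G_{uv}$.

We claim that any query distinguishes $G_0$ from at most $2t$ of them. Suppose that the query $\{x,y\}$ distinguishes $G_0$ from $G_{uv}$, and let $\delta$ be the distance in $G_{uv}-uv$. By Lemma~\ref{lem:blend}, this graph has the same shortest paths as $G_0$. So some shortest path between $x$ and $y$ in $G_{uv}$ uses the new edge. After possibly exchanging $x$ and $y$, we have
\begin{equation}
\label{eq:use}
\delta(x,u)+1+\delta(v,y)\le\delta(x,y).
\end{equation}

First, we show that $x\in P_i^+$ and $y\in Q_j^+$. By the triangle inequality, \eqref{eq:use} implies $\delta(x,v)-\delta(x,u)\ge1$. Suppose that $x\notin P_i^+$, and let $\hat x\notin P_i$ be the vertex of $H$ nearest to $x$. All tips are equally far from their terminals, so by Lemma~\ref{lem:blend}, (F2), and (F3),
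\[
\delta(x,v)-\delta(x,u)\le\delta(\hat x,q_j)-\delta(\hat x,p_i)\le\eta D<1,
\]
a contradiction. The argument for $y$ is symmetric.

Second, we show that $x$ lies on the leg of $u$ or $y$ lies on the leg of $v$. Suppose otherwise, and let $x'$ and $y'$ be the vertices of the core nearest to $x$ and $y$. The left side of \eqref{eq:use} is then at least $\delta(x,x')+2\ell+1+\delta(y',y)$. The core has diameter at most $D+2\log t+2\le2\ell$, so the right side is smaller, again a contradiction.

Hence the query determines $i$ and $j$, and leaves at most $2t$ possibilities for $(u,v)$. This proves the claim.

Suppose now that an algorithm makes $N$ queries on $G_0$ in expectation. By averaging, there is a pair $(u,v)$ such that the run on $G_0$ makes a query distinguishing $G_0$ from $G_{uv}$ with probability at most $2tN/(mt)^2$. If it makes no such query, then the run on $G_{uv}$ with the same random bits gives the same output, and one of the two outputs is wrong. So this probability is at least $\frac13$, and $N\ge m^2t/6=\Omega(mn/\ell)$.
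\end{proof}

\section{Gadget of Logarithmic Degree}
\label{sec:cube}

In this section we prove Theorem~\ref{thm:lower}(b). Let $L=\lceil1/\eps\rceil$ and $m=2^k$. We index the terminals by words from $\{0,1\}^k$.

\subsection{One coordinate}

The graph $\Theta$ has two vertices $0$ and $1$, called \emph{bits}, joined by an edge of weight $1$. For every $a\in\{0,1\}^k$ it also has a path with $2L$ edges from $0$ to $1$. We call this path the \emph{arc} $a$ and denote its midpoint by $*_a$. An arc \emph{leans towards} a bit $z$ if its $L$ edges between $z$ and the midpoint have weight $1$, and its other $L$ edges have weight $1+1/L$. A weighting of $\Theta$ is \emph{admissible} if every arc leans towards some bit and at most one arc leans towards $1$.

\begin{lemma}
\label{lem:theta}
Any two vertices of $\Theta$ are joined by a path that is shortest under all admissible weightings.
\end{lemma}

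\begin{proof}
Every arc has weight $2L+1$, so no shortest path traverses a whole arc. Number the vertices of an arc by their positions $0,\dots,2L$, starting from the bit $0$.

Suppose that the two vertices lie on one arc, at positions $c<c'$. The arc and the edge $01$ form a cycle of weight $2L+2$, and the part of the arc between the two vertices has weight in $[c'-c,c'-c+1]$. This part is always shortest if $c'-c\le L$. Otherwise, the rest of the cycle is always shortest.

Suppose now that they are inner vertices of different arcs, at positions $c\le c'$. Let $\alpha$ and $\beta$ be the weights of the parts of the first arc that lead from position $c$ to the bits $0$ and $1$. Define $\alpha'$ and $\beta'$ for the second arc in the same way. The four candidate paths have weights
\[
\alpha+\alpha',\qquad \beta+\beta',\qquad \alpha+1+\beta',\qquad \beta+1+\alpha'.
\]
We have $\alpha+\beta=2L+1$. Moreover, $\alpha<L$ if $c<L$, $\beta<L$ if $c>L$, and $\{\alpha,\beta\}=\{L,L+1\}$ if $c=L$. The same holds for the second arc. If $c<L<c'$, the third candidate is therefore the lightest. If $c,c'\le L$, then $\alpha,\alpha'\le L+1$, and one of them is at most $L$ because one of the arcs leans towards $0$. So the first candidate is a lightest one. In the remaining case $c\ge L$ and $c'>L$, so $\beta\le L+1$ and $\beta'<L$, and the second candidate is a lightest one.
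\end{proof}

For each pair of vertices of $\Theta$ we fix such a path and call it \emph{standard}.

\subsection{The construction}

The graph $H$ is an induced subgraph of the Cartesian power $\Theta^{2k}$. Its vertices are words of length $2k$, and an edge moves one letter along an edge of $\Theta$. We keep the following words.
\begin{itemize}
\item The \emph{base} consists of the words in $\{0,1\}^{2k}$.
\item The \emph{cone} $P_a$ consists of the words whose first half is $a$ and whose second half has the form $y_1\cdots y_{s-1}\,c\,{*_a}\cdots{*_a}$. Here $1\le s\le k$, the $y_i$ are bits, and $c$ is an inner vertex of the arc $a$. The terminal $p_a$ has second half ${*_a}\cdots{*_a}$.
\item The cone $Q_b$ and its terminal $q_b$ are defined in the same way with the halves exchanged.
\end{itemize}
The weighting $w_{ab}$ uses an admissible weighting in each coordinate. For $1\le i\le k$, the arc $a$ leans towards $b_i$ in coordinate $k+i$, and the arc $b$ leans towards $a_i$ in coordinate $i$. All other arcs lean towards $0$.

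\begin{lemma}
\label{lem:cube}
$H$ is an $(m,2k(2L+3),1+\eps)$-gadget with at most $5Lm^2$ vertices and maximum degree at most $2k+2$.
\end{lemma}

\begin{proof}
A cone has fewer than $2Lm$ vertices. A vertex of the base has $2k$ neighbors in the base and two in the cones. At a vertex of a cone, only the letters of one half can move, each in at most two ways. This gives the bounds on the size and the degree.

We show that any two words $x,y$ are joined by a path in $H$ along which every letter follows its standard path. Such a path is shortest even in $\Theta^{2k}$, under every $w_{ab}$. This gives (F1) and (F3), and shows that $\delta_{ab}$ is the sum of the distances in the $2k$ coordinates.

Let $x$ and $y$ lie in the same cone, and assume that $x$ has at most as many bits as $y$. Move the letters of $x$ to those of $y$ one at a time, from left to right. A letter that is a bit in $x$ is also a bit in $y$, and it only uses the edge $01$. While any other letter moves, the earlier letters of its half are bits and the later ones are midpoints. So we stay in $H$.

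Otherwise, in no coordinate are the letters of $x$ and $y$ inner vertices of the same arc. Hence every standard path contains a bit. Move the letters of $x$, from left to right, to the first bits on their standard paths. This leads through the cone of $x$, if it has one, to the base. Do the same from $y$, and connect the two resulting words of the base by flipping the bits in which they differ.

For (F2), let $x\notin P_a$ and let $d_i$ be the distance in coordinate $i$ under $w_{ab}$. Then
\[
\delta_{ab}(x,p_a)-\delta_{ab}(x,q_b)=\sum_{i=1}^k\bigl(d_i(x_i,a_i)-d_i(x_i,*_b)\bigr)+\sum_{i=1}^k\bigl(d_{k+i}(x_{k+i},*_a)-d_{k+i}(x_{k+i},b_i)\bigr).
\]
Each term of the first sum is at least $-L$, because $d_i(a_i,*_b)=L$. Each term of the second sum equals $L$, because $x_{k+i}$ is not an inner vertex of the arc $a$ and this arc leans towards $b_i$. So the total is nonnegative. The other half of (F2) is symmetric.
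\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Choose the largest $k$ with $10Lm^2\le n$. Then $m=\Theta(\sqrt{\eps n})$ and $2k+3\le\log n$. Lemma~\ref{lem:reduction} applies with $\Delta=2k+3$ and $\ell=\Oh(\eps^{-1}\log n)$, since $m\ell=o(n)$ for $\eps\ge n^{-1/3}$. It gives the bound $\Omega((\eps n)^{3/2}/\log n)$.
\end{proof}

\section{Gadget of Bounded Degree}
\label{sec:tree}

To obtain constant degree, we replace the hypercube with a tree, and the subcubes represented by the vertices of a cone with balls.

\subsection{The construction}

Let $T$ be the complete binary tree of depth $k$ with root $o$, and identify its leaves with $1,\dots,m$, where $m=2^k$. Let $T'$ be obtained from $T$ by subdividing every edge once. The \emph{base} of $H$ is the Cartesian product $Y$ of two copies of $T$. We write $d_T$, $d_{T'}$, and $d_Y$ for the unweighted distances in these graphs.

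A \emph{formal ball} is a pair $(t,\rho)$, where $t\in V(T')$ and $\rho\in\{0,\dots,2k\}$ has the same parity as $d_{T'}(o,t)$. It represents the subtree
\[
A(t,\rho)=\{z\in V(T):d_{T'}(t,z)\le\rho\}
\]
of $T$. We join $(t,\rho)$ and $(t',\rho+1)$ by an edge whenever $t$ and $t'$ are adjacent in $T'$. In that case $A(t,\rho)\subseteq A(t',\rho+1)$, and every vertex of the larger set is within one edge of $T$ from the smaller set. If $d_{T'}(t,t')\le\rho-\rho'$, then by parity $T'$ has a walk of length exactly $\rho-\rho'$ from $t$ to $t'$. It gives a path from $(t,\rho)$ to $(t',\rho')$ along which the radius decreases. We call such a path \emph{descending}.

For every leaf $i$, take a copy of the graph of formal balls and identify each $(t,0)$ with the vertex $(i,t)$ of $Y$. The remaining vertices of the copy form the \emph{cone} $P_i$, and $p_i$ is the copy of $(o,2k)$. For every leaf $j$, define $Q_j$ and $q_j$ in the same way, identifying $(t,0)$ with $(t,j)$. This completes the graph $H$. We refer to the edges outside $Y$ as \emph{cone edges}.

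Every vertex $x$ of $H$ has a \emph{height} $\rho(x)$ and a \emph{zone} $Z(x)\subseteq V(Y)$, which is a product of two subtrees. A vertex $x$ of the base has height $0$ and zone $\{x\}$. A copy of $(t,\rho)$ has height $\rho$. Its zone is $\{i\}\times A(t,\rho)$ in $P_i$, and $A(t,\rho)\times\{j\}$ in $Q_j$.

To define $w_{ij}$, give the cones $P_i$ and $Q_j$ the \emph{target} $(i,j)$, and give all other cones the target $(o,o)$. For $x$ in a cone, let $\pi_{ij}(x)$ be the point of $Z(x)$ nearest to the target of that cone. Each coordinate of this point is a gate. For $x$ in the base, let $\pi_{ij}(x)=x$. Set
\[
w_{ij}(xy)=d_Y\bigl(\pi_{ij}(x),\pi_{ij}(y)\bigr)+\begin{cases}1&\text{if $xy$ is a cone edge,}\\0&\text{otherwise.}\end{cases}
\]
Edges of the base have weight $1$. Along a cone edge, one gate moves by at most one step and the other stays in place, so the weight is $1$ or $2$.

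\subsection{Analysis of the shortest paths}

Let $\mu(x,y)$ be the least number of cone edges on a path from $x$ to $y$. It does not depend on $i$ and $j$.

\begin{lemma}
\label{lem:paths}
Any two vertices $x,y$ of $H$ are joined by a universal path, and
\[
\delta_{ij}(x,y)=\mu(x,y)+d_Y\bigl(\pi_{ij}(x),\pi_{ij}(y)\bigr).
\]
\end{lemma}

\begin{proof}
By the triangle inequality, the right side is a lower bound on the length of any walk from $x$ to $y$. Call a walk \emph{straight} if, for all $i$ and $j$, the distances in $Y$ between the images under $\pi_{ij}$ of its consecutive vertices add up to the distance between the images of its ends. It is enough to find a straight walk with $\mu(x,y)$ cone edges. By (G1), descending paths are straight. Note also that any walk from $x$ to $y$ that meets the base has at least $\rho(x)+\rho(y)$ cone edges.

\emph{Case 1: $x=(t,\rho)$ and $y=(t',\rho')$ lie in the same cone, and $d=d_{T'}(t,t')\le\rho+\rho'$.} A walk that avoids the base has at least $\max(d,|\rho-\rho'|)$ cone edges, so $\mu(x,y)\ge\max(d,|\rho-\rho'|)$. If $d\le|\rho-\rho'|$, we use a descending path from one of the vertices to the other.

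Otherwise, let $r=(\rho+\rho'-d)/2$, which is an integer by parity. Let $t''$ be the vertex between $t$ and $t'$ with $d_{T'}(t,t'')=\rho-r$ and $d_{T'}(t',t'')=\rho'-r$. Then $(t'',r)$ is a formal ball. Descend to it from both $x$ and $y$, using $d$ cone edges in total. From any vertex of $T'$, the path to $t$ or the path to $t'$ passes through $t''$, and hence
\[
A(t'',r)=A(t,\rho)\cap A(t',\rho').
\]
By (G2), the image of $(t'',r)$ under $\pi_{ij}$ equals that of $x$ or that of $y$. So the walk is straight.

\emph{Case 2: all other pairs.} Here $\mu(x,y)\ge\rho(x)+\rho(y)$. We choose $a\in Z(x)$ and $b\in Z(y)$ one coordinate at a time. Let $A$ and $A'$ be the factors of $Z(x)$ and $Z(y)$ in coordinate $s\in\{1,2\}$. If they are disjoint, let $a_s\in A$ and $b_s\in A'$ be their closest pair of vertices. If they intersect, let $a_s=b_s=\gate(o,A\cap A')$. Our walk descends from $x$ to $a$, follows a shortest path of $Y$ to $b$, and ascends to $y$. It has $\rho(x)+\rho(y)$ cone edges.

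Let $g\in A$ and $g'\in A'$ be the $s$-th coordinates of $\pi_{ij}(x)$ and $\pi_{ij}(y)$. To prove that the walk is straight, we have to check that
\[
d_T(g,a_s)+d_T(a_s,b_s)+d_T(b_s,g')=d_T(g,g').
\]
If $A$ and $A'$ are disjoint, this holds because every path between them passes through $a_s$ and $b_s$. If they intersect and one of them is a singleton, then $a_s=b_s\in\{g,g'\}$ and it holds as well.

In the remaining situation, both $x$ and $y$ lie in cones. The cones are different, since two formal balls with $d>\rho+\rho'$ represent disjoint subtrees. They are either both $P$-cones or both $Q$-cones, since their zones are nontrivial in the same coordinate. So at least one of them has the target $(o,o)$, say $g'=\gate(o,A')$. By (G2), either $a_s=g'$, or $a_s=\gate(o,A)$ and $g'$ is a proper ancestor of $a_s$. In both cases $a_s$ lies on the path from any vertex of $A$ to $g'$, as required.
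\end{proof}

\begin{lemma}
\label{lem:tree}
$H$ is an $(m,8k,2)$-gadget with at most $20km^2$ vertices and maximum degree at most $7$, whose terminals have degree $2$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:paths} gives (F1). It also gives (F3), as both $\mu$ and $d_Y$ are at most $4k$. The zones of $p_i$ and $q_j$ are $\{i\}\times V(T)$ and $V(T)\times\{j\}$, so
\[
\pi_{ij}(p_i)=\pi_{ij}(q_j)=(i,j).
\]
If $x\notin P_i$, then $\mu(x,p_i)=\rho(x)+2k\ge\mu(x,q_j)$. Together with the symmetric statement, this gives (F2).

The base has fewer than $4m^2$ vertices, and each of the $2m$ cones has fewer than $8km$. A vertex of a cone has degree at most $6$, and a terminal has degree $2$. A vertex $(t_1,t_2)$ of the base has degree at most $6$ if neither coordinate is a leaf, at most $1+3+3$ if exactly one is, and $4$ if both are.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
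Choose the largest $k$ with $40km^2\le n$, so that $m=\Theta(\sqrt{n/\log n})$. Apply Lemma~\ref{lem:reduction} with $\Delta=7$ and $\ell=\Oh(\log n)$.
\end{proof}

Approximate lengths do not help either. Replace the summand $1$ in the definition of $w_{ij}$ with any constant $L\ge1$. Lemma~\ref{lem:paths} then holds with $L\mu$ in place of $\mu$, and we get the same asymptotic bound for $W=L+1$. In these instances all cone edges have weights in $[L,L+1]$ and all other edges have weight $1$. So the bound holds even if every weight is known in advance up to a factor of $1+1/L$.

\section{Algorithm for the Distance Oracle}
\label{sec:alg}

We now prove Theorem~\ref{thm:upper}. The notation of this section is independent of the previous three. We may assume that all edges are essential and that $\Delta\ge2$. We divide all weights by $W$, so that they lie in $[1/W,1]$. Then $|B(x,r)|\le\Lambda^{r+1}$, where $\Lambda=\Delta^W=(\log n)^{\Oh(1)}$.

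Let $\kappa$ be the largest integer such that $q=2^{6\kappa+3}\le(\log n)^{1/5}$, and let $k=q^2$. Thus $\kappa=\Theta(\log\log n)$, and we assume that $\kappa\ge1$. We call a quantity \emph{small} if it is $2^{\Oh((\log n)^{5/6})}$. In particular, $\Lambda^{\Oh(qk)}$ is small.

A vertex is \emph{resolved} once we know its edges and their weights. To resolve $x$, it suffices to know $B(x,1)$ and all distances inside this ball. Indeed, $y\in B(x,1)\setminus\{x\}$ is a neighbor of $x$ if and only if no third vertex $z$ of the ball has $\delta(x,z)+\delta(z,y)=\delta(x,y)$.

\subsection{Local search}

\begin{lemma}
\label{lem:search}
Let $(M,d)$ be a known metric space with at most $n$ points and diameter at most $n$, in which every ball of radius $k$ has at most $\Lambda^{k+1}$ points. Let $f:M\to\mathbb R$ satisfy $|f(a)-f(b)|\le2d(a,b)$, and let $c\in M$. With a small number of evaluations of $f$, we can find $a\in M$ such that $f(a)\le f(c)$, and $f(b)>f(a)-q/4$ whenever $d(a,b)\le k$.
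\end{lemma}

\begin{proof}
In this proof, balls are taken in $M$. Let $I=\lceil\sqrt{\log n}\rceil$, $K=2^I$, $\tau=2^{(\log n)^{3/4}}$, and $\xi=\frac1{8qI}$. For $0\le i\le I$, let $\ell_i=K^ik$ and $\sigma_i=\frac1{4q}-i\xi\ge\frac1{8q}$.

We define a procedure $\textsc{Jump}(a,i)$ that either ends the whole search or returns a point $b$ with
\[
d(a,b)\le\ell_i\qquad\text{and}\qquad f(a)-f(b)\ge\sigma_i\ell_i .
\]
The call $\textsc{Jump}(c,I)$ must end the search, because $\sigma_I\ell_I\ge nq/8>2n$.

For $i=0$, evaluate $f$ on $B(a,k)$. Return a point that improves on $a$ by at least $\sigma_0\ell_0=q/4$. If there is none, end the search with the output $a$.

For $i\ge1$, write $\ell=\ell_{i-1}$. Call $b\in B(a,\ell_i)$ \emph{heavy} if $|B(b,2\ell)|>|B(a,2\ell_i)|/\tau$. Choose a maximal set $N$ of heavy points whose balls of radius $2\ell$ are pairwise disjoint. These balls lie in $B(a,2\ell_i)$, so $|N|\le\tau$. By maximality, every heavy point is within $4\ell$ of $N$. Evaluate $f$ on $N\cup\{a\}$. Let $j_0\in\{0,\dots,K\}$ be the largest integer for which some $b_{j_0}\in N\cup\{a\}$ satisfies
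\[
d(a,b_{j_0})\le j_0\ell\qquad\text{and}\qquad f(a)-f(b_{j_0})\ge\sigma_ij_0\ell.
\]
For $j=j_0,\dots,K-1$, set $b_{j+1}=\textsc{Jump}(b_j,i-1)$, and return $b_K$. By induction on $j$,
\begin{equation}
\label{eq:gain}
d(a,b_j)\le j\ell\qquad\text{and}\qquad f(a)-f(b_j)\ge\sigma_ij\ell+\xi(j-j_0)\ell .
\end{equation}
So the returned point is as required. Every call starts at a point with value at most $f(c)$, so the final output is also correct.

It remains to count the calls. Suppose that $b_j$ is heavy and $j_0+12/\xi\le j\le K-4$. Take $b\in N$ within $4\ell$ of $b_j$. By \eqref{eq:gain}, we have $d(a,b)\le(j+4)\ell$ and
\[
f(a)-f(b)\ge\sigma_ij\ell+12\ell-8\ell\ge\sigma_i(j+4)\ell .
\]
This contradicts the choice of $j_0$. So among the at most $K$ children of a call, at most $12/\xi+3$ start at heavy points.

Define the volume of the call $\textsc{Jump}(a,i)$ as $|B(a,2\ell_i)|$. It never increases from a call to its child, and it drops by a factor of at least $\tau$ if the child starts at a point that is not heavy. The latter happens at most $\log_\tau n=(\log n)^{1/4}$ times along any branch. The number of calls is therefore at most
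\[
(I+1)\cdot2^I\cdot(12/\xi+3)^I\cdot K^{(\log n)^{1/4}}=2^{\Oh((\log n)^{3/4})},
\]
and each of them makes at most $\max(\tau+1,\Lambda^{k+1})$ evaluations.
\end{proof}

\subsection{Splitting a set}

Let $p=(8q\ln\Lambda^{k+1})^{8/q}$. Then $p=1+\Oh(q^{-1}\log\log n)$, so $n^{p-1}$ is small.

\begin{lemma}
\label{lem:split}
Let $S\subseteq V$ be nonempty, and let $g:S\to[0,2k]$ be a known function that changes by at most $2$ along every edge of $G[S]$. Assume that the average of $g$ is at least $q/2$, and that $g$ vanishes on at least $\Lambda^{-k-1}|S|$ vertices. Then without any queries we can find $S_1,S_2\subseteq S$ such that every edge of $G[S]$ lies inside one of them,
\[
|S_1|^p+|S_2|^p\le|S|^p,\qquad\text{and}\qquad|S_1|,|S_2|\le(1-\Lambda^{-k-1})|S|.
\]
\end{lemma}

\begin{proof}
For $0\le j\le q/8$, let $F_j$ be the fraction of $S$ on which $g\le2j$, and let $u_j=-\ln F_j$. We have $u_0\le\ln\Lambda^{k+1}$. The bound on the average gives $q/2\le q/4+2k(1-F_{q/8})$, so $u_{q/8}\ge1-F_{q/8}\ge\frac1{8q}$. Hence $u_0/u_{q/8}\le p^{q/8}$, and some $j<q/8$ satisfies $u_j\le pu_{j+1}$. Equivalently, $F_{j+1}^p\le F_j$.

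Take $S_1=\{x:g(x)\le2j+2\}$ and $S_2=\{x:g(x)>2j\}$. An edge with an endpoint outside $S_2$ lies inside $S_1$. Further, $F_{j+1}^p+(1-F_j)^p\le F_j+(1-F_j)=1$. Finally, $F_{j+1}\le1-\frac1{8q}\le1-\Lambda^{-k-1}$ and $F_j\ge\Lambda^{-k-1}$.
\end{proof}

\subsection{Covering a band}

Fix a root $c$ and write $h(x)=\delta(c,x)$.

\begin{lemma}
\label{lem:cover}
Let $s\ge qk$ and $r\ge s/q$. Assume that all vertices with $h(x)<s$ are resolved, and that we know the ball $B=B(c,s+3r)$ and the values of $h$ on it. With a small number of queries per vertex of $B$, we can find a family of sets of diameter at most $22r$, called \emph{cells}, such that every edge of $G[B]$ lies inside a cell.
\end{lemma}

\begin{proof}
Every edge of $G[B]$ with an endpoint $x$ such that $h(x)<s$ is known, and we make it a cell of size two. The other edges lie inside $U=\{x\in B:h(x)\ge s\}$. We process subsets $S\subseteq U$ recursively, starting from $U$ and discarding sets with at most one vertex.

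Let $M$ be the subgraph induced by $\{x:h(x)<s\}$. It is connected and known, and we equip it with its own shortest path metric. Given $S$, apply Lemma~\ref{lem:search} to
\[
f(a)=\frac1{|S|}\sum_{x\in S}\delta(a,x)+\Bigl(1-\frac1q\Bigr)h(a).
\]
One evaluation takes $|S|$ queries. Let $a$ be the resulting vertex.

\emph{Case 1: $h(a)<s-k$.} Every path of length at most $k$ from $a$ stays in $M$, so we know $B(a,k)$, and this ball is disjoint from $S$. Query all distances between $B(a,k)$ and $S$. For each $x\in S$, a shortest path from $a$ to $x$ contains a vertex $b$ with $k-1<\delta(a,b)\le k$. Choose such a vertex $b$ that serves at least $\Lambda^{-k-1}|S|$ vertices $x$, and put
\[
g(x)=\delta(a,b)+\delta(b,x)-\delta(a,x).
\]
This function vanishes on those vertices, takes values in $[0,2k]$, and changes by at most $2$ along an edge. Its average over $S$ equals
\[
\delta(a,b)+f(b)-f(a)-\Bigl(1-\frac1q\Bigr)\bigl(h(b)-h(a)\bigr)\ge\frac{\delta(a,b)}q-\frac q4\ge\frac q2 .
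\]
We apply Lemma~\ref{lem:split} and recurse on $S_1$ and $S_2$.

\emph{Case 2: $h(a)\ge s-k$.} Since $f(a)\le f(c)\le s+3r$, the average distance from $a$ to $S$ is at most
\[
s+3r-\Bigl(1-\frac1q\Bigr)(s-k)\le3r+\frac sq+k\le5r .
\]
Make $S\cap B(a,11r)$ a cell, and recurse on $S\setminus B(a,10r)$. As $r\ge1$, every edge of $G[S]$ lies inside one of these two sets. By Markov's inequality, the second set has at most $|S|/2$ vertices.

The recursion has depth $\Oh(\Lambda^{k+1}\log n)$. The sets at any one depth satisfy $\sum|S|\le\sum|S|^p\le|U|^p\le n^{p-1}|B|$. Each set costs a small number of queries per vertex, and the bound follows.
\end{proof}

The cells let us find a ball by looking only at vertices near its center.

\begin{lemma}
\label{lem:flood}
Given the cells from Lemma~\ref{lem:cover} and a vertex $x$ with $h(x)\le s+r$, we can find a set $X$ with $B(x,2r)\subseteq X\subseteq B(x,24r)$ using $|X|$ queries.
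\end{lemma}

\begin{proof}
Start with $X=\{x\}$. For each vertex $y$ that enters $X$, query $\delta(x,y)$. If the answer is at most $2r$, add to $X$ all cells that contain $y$. The second inclusion follows from the bound on the diameter of the cells. A shortest path from $x$ of length at most $2r$ lies in $B(c,s+3r)$, so each of its edges lies inside a cell. By induction along the path, all of its vertices enter $X$.
\end{proof}

\subsection{Analysis of the recursion}

Procedure \textsc{Sweep} (Algorithm~\ref{alg:sweep}) receives a root $c$, a power of two $R\ge1$, and a set $X\supseteq B(c,2R)$. It resolves all vertices of $B(c,R)$. The information about resolved vertices is shared by all calls. To reconstruct $G$, we call $\textsc{Sweep}(c,2^{\lceil\log n\rceil},V)$ for an arbitrary vertex $c$.

\begin{algorithm}[ht]
\caption{Resolving $B(c,R)$, given a superset $X$ of $B(c,2R)$.}
\label{alg:sweep}
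\begin{algorithmic}[1]
\Procedure{Sweep}{$c,R,X$}
\State query $h(x)=\delta(c,x)$ for all $x\in X$
\State query all pairs in $B(c,\min(R,qk)+1)$, which resolves $B(c,\min(R,qk))$
\State $s\gets qk$
\While{$s\le R$}
  \State $r_0\gets$ the least power of two that is at least $s/q$
  \For{$j=0,\dots,\kappa$}
    \State $r_j\gets64^jr_0$; compute the cells for $s$ and $r_j$ by Lemma~\ref{lem:cover}
  \EndFor
  \While{some vertex $x$ with $h(x)<s+r_0$ is not resolved}
    \State compute $X_0,X_1,\dots$ by Lemma~\ref{lem:flood} for $x$ and $r_0,r_1,\dots$,
    \Statex \hspace{6em} stopping at the first $j\ge1$ with $|X_j|\le n^{1/\kappa}|X_{j-1}|$
    \State \Call{Sweep}{$x,r_j,X_j$}
  \EndWhile
  \State $s\gets s+r_0$
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:sweep}
The call $\textnormal{\textsc{Sweep}}(c,R,X)$ is well defined and resolves $B(c,R)$. Each of its recursive calls has a radius smaller than $R$.
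\end{lemma}

\begin{proof}
We use induction on $R$. At the start of each iteration of the outer loop, all vertices with $h(x)<s$ are resolved. We have $r_j\le64^\kappa r_0<\frac q8\cdot\frac{2s}q=\frac s4$. So $r_j<R$ and $B(c,s+3r_j)\subseteq X$, and Lemmas~\ref{lem:cover} and~\ref{lem:flood} apply. The stopping condition holds for some $j\le\kappa$, as otherwise $|X_\kappa|>n$. The recursive call receives $X_j\supseteq B(x,2r_j)$, so by induction it resolves $x$. Thus the inner loop terminates and restores the invariant. At the end, $s>R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All distances are at most $n$, so by Lemma~\ref{lem:sweep} the initial call resolves every vertex.

Consider a call $\textsc{Sweep}(c,R,X)$. Its outer loop has $\Oh(q\log n)$ iterations, because $s$ grows by a factor of at least $1+1/q$ in each of them. Outside the inner loop, the call therefore makes a small number of queries per vertex of $X$. We charge the queries that compute $X_0,\dots,X_j$ to the recursive call $\textsc{Sweep}(x,r_j,X_j)$ that follows them. For $i<j$ we have $X_i\subseteq B(x,24r_i)\subseteq B(x,r_j/2)$, and the stopping condition gives $|X_j|\le n^{1/\kappa}|B(x,r_j/2)|$. Altogether, a recursive call with root $x$ and radius $r$ is charged at most
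\[
n^{1/\kappa}\cdot|B(x,r/2)|
\]
queries, up to a small factor.

Now take two recursive calls with the same radius $r$, anywhere in the recursion. Neither is a descendant of the other, so one of them finished before the other started. The earlier call resolved all vertices within distance $r$ of its root, and the root of the later call was not resolved when it was chosen. So the two roots are more than $r$ apart, and their balls of radius $r/2$ are disjoint. It follows that all calls with radius $r$ together are charged at most $n^{1+1/\kappa}$ queries, up to a small factor. There are $\Oh(\log n)$ possible radii. Including the initial call, the number of queries is
\[
n^{1+1/\kappa}\cdot2^{\Oh((\log n)^{5/6})}=n^{1+\Oh(1/\log\log n)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{ABRS16}

\bibitem[ABRS16]{ABRS16} M.~Abrahamsen, G.~Bodwin, E.~Rotenberg, and M.~St\"ockel. Graph reconstruction with a betweenness oracle. In \emph{STACS}, pages 5:1--5:14, 2016.

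\bibitem[AP90]{AP90} B.~Awerbuch and D.~Peleg. Sparse partitions. In \emph{FOCS}, 1990.

\bibitem[BBW24]{BBW24} A.~Bernstein, G.~Bodwin, and N.~Wein. Are there graphs whose shortest path structure requires large edge weights? In \emph{ITCS}, 2024.

\bibitem[BG25]{BG25} P.~Bastide and C.~Groenland. Tight distance query reconstruction for trees and graphs without long induced cycles. \emph{Random Structures \& Algorithms}, 2025. See also arXiv:2306.05979.

\bibitem[BG26]{BG26} A.~Buraczewski and P.~Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.

\bibitem[Bod19]{Bod19} G.~Bodwin. On the structure of unique shortest paths in graphs. In \emph{SODA}, 2019.

\bibitem[D{\L}U20]{DLU20} D.~Dereniowski, A.~{\L}ukasiewicz, and P.~Uzna\'nski. An efficient noisy binary search in graphs via median approximation. arXiv:2005.00144, 2020.

\bibitem[EH98]{EH98} A.~Edalat and R.~Heckmann. A computational model for metric spaces. \emph{Theoretical Computer Science}, 193, 1998.

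\bibitem[GLP25]{GLP25} M.~T. Goodrich, S.~Liu, and I.~Panageas. Exact learning of weighted graphs using composite queries. arXiv:2511.14882, 2025.

\bibitem[Ind01]{Ind01} P.~Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. \emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem[KMZ18]{KMZ18} S.~Kannan, C.~Mathieu, and H.~Zhou. Graph reconstruction and verification. \emph{ACM Transactions on Algorithms}, 14(4), 2018.

\bibitem[KN26]{KN26} C.~Kaudan and A.~Nayyeri. Reconstructing bounded treelength graphs with linearithmic shortest path distance queries. arXiv:2603.10432, 2026.

\bibitem[RS07]{RS07} L.~Reyzin and N.~Srivastava. Learning and verifying graphs using queries with a focus on edge counting. In \emph{ALT}, pages 285--297, 2007.

\bibitem[TZ06]{TZ06} M.~Thorup and U.~Zwick. Spanners and emulators with sublinear distance errors. In \emph{SODA}, 2006.

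\end{thebibliography}

\end{document}
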